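# Lower Bounds on the Scheduling Dimension in the Continuous-Time LPV Fundamental Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmitz and Verhoek represent Leibniz-affine linear parameter-varying (LPV) systems by a data Gramian. Their method multiplies the measured signals by $1+n_p$ scheduling functions and embeds the products in a linear time-invariant (LTI) behavior. We bound the cost of extending it to affine LPV state-space models with $n$ states and $n_y\le n$ outputs. Put $\ell=\lfloor n/n_y\rfloor$, and fix $N$ smooth functions of the scheduling signal and its first $k$ derivatives. If the resulting embedding yields even one nontrivial equation for each model in a set of positive measure, then
$$k\ge 2\ell-1,\qquad \log_2N\ge \ell/2-\sqrt{k/2}-O(1),\qquad \log_2N\ge\lfloor\sqrt\ell\rfloor,$$
whatever the depth of the Gramian. Conversely, let $n=\ell n_y$ with $n_p,n_y$ fixed. Then $2^{O(\ell)}$ monomials with $k=2\ell-1$ give a Fundamental Lemma along scheduling signals with an invertible observability matrix. In this case the least $N$ is $2^{\Theta(\ell)}$ whenever $2\ell\le k+1\le\ell^2/8$.

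## I. Introduction

The Fundamental Lemma of Willems et al. [1] describes the trajectories of an LTI system by the image of a data matrix. In continuous time, this matrix can be taken to be a Gramian of the measured signals and their derivatives [2], [3]. Discrete-time LPV versions are given in [4], [5].

Schmitz and Verhoek [6] obtained a continuous-time LPV version for *Leibniz-affine* systems. These satisfy a differential equation with constant coefficients in $w$ and $p\otimes w$, where $w$ collects the inputs and outputs and $p$ is the scheduling signal. The lifted signal $\operatorname{col}(w,p\otimes w)$ is small and can be formed without knowing the system. The extension to wider classes is left open in [6].

The natural next class is that of affine state-space models [7], in which $p$ may also multiply unmeasured states. Eliminating the state produces coefficients that depend on derivatives of $p$ [8], [9]. One may therefore replace $\operatorname{col}(1,p)$ by a longer list of functions of $p$ and its derivatives, and hope that a good list, together with a deep Gramian, keeps the embedding small.

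Earlier work does not decide this. Linearization by generalized input–output injection [10], [11] concerns a known model, to which the injected functions are tailored. Jeronimo and Lanciano [12], extending work of Mukhina and Pogudin, give upper bounds on the monomial support of the *minimal* input–output equation. A lower bound for our problem must also cover non-minimal equations and non-polynomial functions.

Our main contribution is such a bound. A list that serves a set of models of positive measure is superpolynomially long in the number of states per output. It is exponentially long unless it uses at least a quadratic number of derivatives of $p$. Second, we show that classical state elimination matches the exponential growth, up to its base, with the least possible number of derivatives. This holds when $n_y$ divides $n$ and $n_p,n_y$ are fixed. One step of the proof adapts the leading-diagonal argument of Forbes, Shpilka, Tzameret and Wigderson [13].

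Section II states the problem and Section III collects the tools. Section IV gives the lower bounds, Section V the matching construction, and Section VI concludes. The proofs are in the appendices.

*Notation.* Signals are smooth and defined on arbitrary open intervals. We write $f^{(j)}$ for the $j$th derivative, $\operatorname{col}$ for stacking, and $e_i$ for the $i$th unit row vector. We also regard the symbols $p_\alpha^{(j)}$ as independent coordinates. For a function $f$ of these coordinates, $f\diamond p$ is its value along the signal $p$. We use the identity
$$f^{(j)}h=\sum_{i=0}^j(-1)^i\binom ji\big(fh^{(i)}\big)^{(j-i)}.\tag{1}$$

## II. Problem description

Fix $n\ge n_y\ge1$, $n_p\ge1$ and $n_u\ge0$, and put $\ell=\lfloor n/n_y\rfloor$. A *model* is a system
$$\dot x=A(p)x+B(p)u,\qquad y=C(p)x+E(p)u\tag{2}$$
of these dimensions, with matrices affine in $p\in\mathbb R^{n_p}$. Its trajectories are the pairs $(w,p)$, $w=\operatorname{col}(u,y)$, that satisfy (2) for some $x$. Measure refers to Lebesgue measure on the coefficients of the four matrices.

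**Definition 1.** A *dictionary* of order $k$ and size $N$ is a smooth map $\psi:\mathbb U\to\mathbb R^N$, where $\mathbb U$ is a nonempty open box in the coordinates $p,\dots,p^{(k)}$. The real span of its components is denoted by $\Psi$. A pair $(w,p)$ is *admissible* if $(p,\dots,p^{(k)})$ takes values in $\mathbb U$.

For an admissible pair and a depth $L$, set
$$\mathcal W=\operatorname{col}\Big(\big((\psi\diamond p)\otimes w\big)^{(i)}\Big)_{i=0}^{L-1}.$$
The Gramian of a measured trajectory is $\Gamma=\int\mathcal W\mathcal W^\top dt$, taken over a compact interval. A matrix $\Gamma$ *accepts* an admissible pair if the signal $\mathcal W$ of that pair satisfies
$$\mathcal W=\Gamma g\quad\text{for some function }g.\tag{3}$$
The Fundamental Lemma of [6] uses $\psi=\operatorname{col}(1,p)$, so that $k=0$ and $N=1+n_p$.

**Example 2.** Let $\xi^{(2)}=0$ and $y=\theta\xi+p\dot\xi$. Then $\dot y/(\theta+\dot p)$ is constant, so
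$$\Big(\frac{y}{\theta+\dot p}\Big)^{(2)}+\Big(\frac{p^{(2)}y}{(\theta+\dot p)^2}\Big)^{(1)}=0$$
where $\theta+\dot p\ne0$. This equation is Leibniz-affine in two new scheduling functions, but they contain the unknown $\theta$. The equation
$$\big((\theta+\dot p)y\big)^{(2)}-3\big(p^{(2)}y\big)^{(1)}+2p^{(3)}y=0$$
uses the dictionary $\operatorname{col}(1,\dot p,p^{(2)},p^{(3)})$, which does not depend on $\theta$. ◀

We ask how small $k$ and $N$ can be when one dictionary has to serve a set of models of positive measure. The set may be an arbitrarily small neighborhood of a known LTI system.

## III. Laws & their leading coefficients

### A. From Gramians to Laws

**Definition 3.** A *law* of a model in $\psi$ is a list of rows $r_0,\dots,r_d$ with entries in $\Psi$, not all zero, such that
$$\sum_{i=0}^d\big((r_i\diamond p)w\big)^{(i)}=0\tag{4}$$
on all admissible trajectories. The lag $d$ is unrestricted. We call $\psi$ *sufficient* if the models that have a law in $\psi$ form a set of positive measure.

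Having a law is much weaker than having a data-driven representation.

**Lemma 1.** *Suppose that, for some depth $L$, a matrix $\Gamma$ accepts all admissible trajectories of a model and rejects at least one admissible pair. Then the model has a law in $\psi$.*

### B. Test Families

Let $\mathcal F$ be the ring of smooth functions of finitely many coordinates $p_\alpha^{(j)}$. Those with $j\le k$ range over $\mathbb U$, and the others over $\mathbb R$. Let $D=\sum_{\alpha,j}p_\alpha^{(j+1)}\partial/\partial p_\alpha^{(j)}$ be the total derivative. For a row or matrix $T$ over $\mathcal F$, define
$$\nabla T=DT+TA,\qquad C^{[l]}=\nabla^lC.$$
If $u=0$, the derivative of $(T\diamond p)x$ is $(\nabla T\diamond p)x$. In particular, $y^{(l)}=(C^{[l]}\diamond p)x$.

A *test family* is a system
$$\dot x=(A_0+p_1A_1)x,\qquad y=(C_0+p_1C_1)x$$
with at most $\ell$ states and a scalar output, whose matrices are polynomial in a parameter vector $\theta$. The vector $\theta$ may be empty. We write $\Psi[\theta]$ and $\mathcal F[\theta]$ for the polynomials in $\theta$ with coefficients in $\Psi$ and $\mathcal F$.

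**Lemma 2.** *If $\psi$ is sufficient, then for every test family there are $a_0,\dots,a_d\in\Psi[\theta]$ with $a_d\neq0$ and*
$$\sum_{i=0}^d\nabla^i(a_iC)=0.\tag{5}$$

We may thus test a sufficient dictionary on models far from those for which it was designed.

Write $q_j=p_1^{(j)}$ and $\partial_j=\partial/\partial q_j$. For a test family, let $\mathcal O_j$ be the set of $\mathcal F[\theta]$-linear combinations of $C^{[0]},\dots,C^{[j]}$, with $\mathcal O_j=\{0\}$ for $j<0$.

**Lemma 3.** *The leading coefficient $a=a_d$ in (5) satisfies, for every $K\ge0$,*
$$aC_1+(\partial_Ka)\,C^{[K]}\in\mathcal O_{\max\{K-1,\;k-1-K\}}.\tag{6}$$

The lag $d$ does not occur in (6). This is why a deeper Gramian does not help.

### C. Rank of a Polynomial

The *rank* of a real polynomial $\sum c_{\alpha\beta}\eta^\alpha\vartheta^\beta$ in two groups of variables is the rank of the matrix $(c_{\alpha\beta})$. The next lemma passes from smooth functions to polynomials of small rank.

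**Lemma 4.** *Let $a\in\Psi[\theta]$ be nonzero, and let $X,Y_i$ be finitely many rows over $\mathbb R[q_0,\dots,q_K,\theta]$. If $aX=\sum_ih_iY_i$ with $h_i\in\mathcal F[\theta]$, then $\tilde aX=\sum_i\tilde h_iY_i$ for some real polynomials $\tilde a,\tilde h_i$ in $(q_0,\dots,q_K)$ and $\theta$, where $\tilde a\ne0$ has rank at most $N$.*

A polynomial of small rank cannot vanish on certain sets.

**Lemma 5.** *Let $F(\eta,\vartheta)\neq0$ have rank at most $N$, where $\eta$ and $\vartheta$ are indexed by $0,\dots,K$. Let $W_0,\dots,W_K\in\mathbb R$ be linearly independent over $\mathbb Q$. Then there are $e\in\mathbb R$ and a polynomial $P$ such that*
$$\lambda^{-e}F\big((x_l\lambda^{W_l})_l,(\lambda^{W_l})_l\big)\to P(x)\qquad(\lambda\to\infty)\tag{7}$$
*locally uniformly in $x$. Moreover, there is an index set $S_0$ with $2^{|S_0|}\le N$ and the following property. If $S\supseteq S_0$ and the variables outside $S$ are given nonzero values, then $P$ remains a nonzero polynomial in the variables in $S$.*

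The proof combines the leading diagonal of [13] with a halving argument that is standard in identity testing for sparse polynomials.

## IV. Limits of LTI embeddings

We now state the main result.

**Theorem 6.** *Let $\psi$ be a sufficient dictionary of order $k$ and size $N$. Then:*

1. $k\ge2\ell-1$;
2. $\log_2N\ \ge\ \lfloor\ell/2\rfloor+1-\big\lceil\sqrt{(k+1)/2}\,\big\rceil$;
3. $\log_2N\ \ge\ \lfloor\sqrt\ell\rfloor$.

For example, a single-output model with $50$ states requires $99$ derivatives of $p$. With that many derivatives, it requires at least $2^{18}$ scheduling functions.

The central statement is part 2. Lemmas 3 and 4 produce a polynomial of rank at most $N$. It vanishes whenever the scheduling signal hides a state with $C_1x\neq0$ from the output, up to a derivative order $K\approx k/2$. We construct a test family with $2(b+m)$ states, where $b^2=K+1$. To first order, its $b^2$ parameters set the Taylor coefficients of the hiding signal. The initial state can then move any $m$ of these coefficients freely, while the others stay asymptotically fixed. Lemma 5 forces $N\ge2^{m+1}$.

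**Remark 4.** One may also lift derivatives of $w$ and use $(\psi\diamond p)\otimes w^{(j)}$ for $0\le j\le s$. By (1), every constant-coefficient equation in these signals has the form (4) for the dictionary $\operatorname{col}(\psi,D\psi,\dots,D^s\psi)$. Theorem 6 therefore applies with $k+s$ and $N(s+1)$ in place of $k$ and $N$. This covers the usual kernel representations $\sum_{j\le s}(r_j\diamond p)w^{(j)}=0$.

## V. A Fundamental Lemma

In this section $n=\ell n_y$. Define
$$O=\operatorname{col}(C^{[0]},\dots,C^{[\ell-1]}),\qquad\delta=\det O.$$
For $p\equiv0$, the matrix $O$ consists of the first $\ell$ blocks of a Kalman observability matrix. Hence $\delta$ is a nonzero polynomial for almost every model.

Give $p_\alpha^{(j)}$ the weight $j+1$. Let $\psi_*$ list the monomials in the coordinates with $j\le2\ell-1$ whose total weight is at most
$$\omega=n_y\ell(\ell+1)/2+\ell+1.$$

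**Theorem 7.** *The dictionary $\psi_*$ has order $2\ell-1$ and size*
$$N\le\exp\Big(\pi(\ell+2)\sqrt{n_pn_y/3}\Big).$$
*Every model with $\delta\not\equiv0$ has a law in $\psi_*$. For such a model, let $L\ge\ell+1$, and let $\Gamma$ have maximal rank among finite sums of Gramians of its trajectories. Then a pair $(w,p)$ with $\delta\diamond p$ nowhere zero is a trajectory if and only if (3) holds.*

The elimination behind this theorem is classical [8], [9]. We add the count of derivatives and monomials, which shows that part 1 of Theorem 6 is exact and gives the following.

**Corollary 8.** *Fix $n_p$ and $n_y$, and let $n=\ell n_y$ and $2\ell\le k+1\le\ell^2/8$. The least size of a sufficient dictionary of order $k$ is at least $2^{\lfloor\ell/4\rfloor}$ and at most $2^{O(\ell)}$.*

**Remark 5.** For a known model with $\delta\not\equiv0$, the coefficients of the equation in Appendix G form a dictionary of size at most $(\ell+1)n_y(n_u+n_y)$. The exponential growth thus comes from choosing the dictionary before the model is known.

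## VI. Conclusion and future works

The LTI embedding of [6] has no extension of polynomial size to any set of affine state-space models of positive measure, for a fixed number of outputs. This holds for all fixed smooth dictionaries, all derivative orders and all Gramian depths. Under the hypotheses of Corollary 8, the optimal size is exponential.

We have not determined the base of the exponential. We also do not know whether the bound remains exponential for unrestricted $k$, where we prove only $N\ge2^{\lfloor\sqrt\ell\rfloor}$. Our results do not address lifts that are nonlinear in $w$, or dictionaries that are adapted to the data.

## Appendix

### A. Proof of Lemma 1

The rejected pair has $\mathcal W(t_0)\notin\operatorname{im}\Gamma$ for some $t_0$. Choose a row $R=[R_0\ \cdots\ R_{L-1}]$ with $R\Gamma=0$ and $R\mathcal W(t_0)\ne0$, and put $r_i=R_i(\psi\otimes I)$. For every admissible pair, $R\mathcal W$ is the left side of (4). It vanishes on accepted pairs. It does not vanish on the rejected pair, so some $r_i$ is nonzero. ∎

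### B. Proof of Lemma 2

Fix $d$ and a basis of $\Psi$. Evaluate (4) at one instant, for every state and all admissible values of $u$, $p$ and their derivatives. This gives a family of homogeneous linear equations in the finitely many coordinates of $(r_0,\dots,r_d)$. Their coefficients are polynomial in the model.

A nonzero solution exists exactly when all minors of size equal to the number of unknowns vanish. The models with a law of lag at most $d$ therefore form an algebraic set. A countable union of proper algebraic sets has measure zero. Hence, for some $d$, *every* model has a law of lag at most $d$.

Take a member of the test family. Form a model (2) from $n_y$ decoupled copies, add idle states to reach dimension $n$, and set $B=0$ and $E=0$. Consider a law of this model. Since $y=0$ is compatible with every $u$, the coefficients of $u$ vanish, as one sees by starting with the highest derivative. So some output has a nonzero coefficient. Leaving the other copies at rest gives a nonzero solution of (5) in $\Psi^{d+1}$.

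Equation (5), evaluated at all points, is again a linear system, now with coefficients polynomial in $\theta$. We have shown that its maximal minors vanish for every $\theta$. It therefore has a nonzero solution over $\mathbb R(\theta)$. Clear denominators, and lower $d$ until $a_d\ne0$. ∎

### C. Proof of Lemma 3

Since $A$ contains no derivative of $p$,
$$\partial_{i+1}\nabla=\nabla\partial_{i+1}+\partial_i\qquad(i\ge0).\tag{8}$$
By induction, $C^{[l]}$ is polynomial in $q_0,\dots,q_l,\theta$, and $\partial_lC^{[l]}=C_1$. Also, $\nabla\mathcal O_j\subseteq\mathcal O_{j+1}$.

Set $a_i=0$ for $i<0$, and define
$$T_0=a_dC,\qquad T_{j+1}=\nabla T_j+a_{d-j-1}C.$$
By (5), $T_j=0$ for $j\ge d$. We claim that
$$\partial_iT_j\in\mathcal O_{k-1-i}\qquad\text{for all }i,j\ge0.\tag{9}$$
For large $i$, all these derivatives vanish. We descend in $i$. By (8),
$$\partial_iT_j=\partial_{i+1}T_{j+1}-\nabla\partial_{i+1}T_j-(\partial_{i+1}a_{d-j-1})C.$$
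The first two terms lie in $\mathcal O_{k-1-i}$ by the induction hypothesis. The last vanishes if $i\ge k$, and otherwise lies in $\mathcal O_0\subseteq\mathcal O_{k-1-i}$. This proves (9).

The recursion gives $T_K=aC^{[K]}+\sum_{l<K}h_lC^{[l]}$ with $h_l\in\mathcal F[\theta]$. Hence
$$\partial_KT_K=aC_1+(\partial_Ka)C^{[K]}+\sum_{l<K}(\partial_Kh_l)C^{[l]}.$$
Now (9) with $i=j=K$ gives (6). ∎

### D. Proof of Lemma 4

Let $\mathcal R=\mathbb R[q_0,\dots,q_K]$. Let $\mathcal M\subseteq\mathcal F$ be the $\mathcal R$-module generated by the coefficients of $a$ and the $h_i$ as polynomials in $\theta$. It is finitely generated. It is torsion-free, because its elements are continuous and a nonzero polynomial is nonzero on a dense set.

Thus $\mathcal M$ embeds in a finite-dimensional vector space over the fraction field of $\mathcal R$. Choose a linear functional that is nonzero on some coefficient of $a$. Clearing denominators gives an $\mathcal R$-linear map $\mathcal M\to\mathcal R$ with the same property.

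Apply this map coefficientwise to $aX=\sum h_iY_i$. We obtain the required identity with $\tilde a\ne0$. The coefficients of $a$ span a real vector space of dimension at most $N$, and so do their images. Hence $\tilde a$ has rank at most $N$. ∎

### E. Proof of Lemma 5

Write $F=\sum c_{\alpha\beta}\eta^\alpha\vartheta^\beta$. Among the vectors $\alpha+\beta$ with $c_{\alpha\beta}\ne0$, a unique one, $\gamma$, maximizes the scalar product with $W$. Then (7) holds with $e=W\cdot\gamma$ and
$$P(x)=\sum_{\alpha\in\mathcal A}c_{\alpha,\gamma-\alpha}x^\alpha,\qquad\mathcal A=\{\alpha:c_{\alpha,\gamma-\alpha}\ne0\}.$$
The submatrix $(c_{\alpha,\gamma-\alpha'})_{\alpha,\alpha'\in\mathcal A}$ has nonzero diagonal. Its entry vanishes when $W\cdot\alpha>W\cdot\alpha'$, by the choice of $\gamma$. It is therefore triangular and invertible, so $|\mathcal A|\le N$.

Start with $\mathcal A$. While more than one exponent remains, choose a coordinate on which the remaining exponents differ, add it to $S_0$, and keep those with a least frequent occurring value there. Each step keeps at least one exponent and at most half of them. We end with $2^{|S_0|}\le|\mathcal A|$ and an exponent $\alpha^*$ that is determined within $\mathcal A$ by its entries in $S_0$.

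For $S\supseteq S_0$, the coefficient of $\prod_{l\in S}x_l^{\alpha_l^*}$ in $P$ is thus a single nonzero monomial in the other variables. It does not vanish at nonzero values. ∎

### F. Proof of Theorem 6

The test families use only $p_1$, which we write as $p$.

**Part 1.** Suppose that $k\le2\ell-2$. For a real number $\tau\ne0$, consider
$$\xi^{(\ell)}=0,\qquad y=\tau\xi+p\,\xi^{(\ell-1)},$$
with state $\operatorname{col}(\xi,\dots,\xi^{(\ell-1)})$. Here $C_1=e_\ell$ and $C^{[l]}=\tau e_{l+1}+q_le_\ell$ for $l<\ell$. Lemmas 2 and 3, with $K=\ell-1$, give a nonzero $a_\tau\in\Psi$ such that
$$\partial_{\ell-1}\big((\tau+q_{\ell-1})a_\tau\big)\,e_\ell=\sum_{l\le\ell-2}h_lC^{[l]}.$$
The first $\ell-1$ components force all $h_l$ to vanish. Thus $(\tau+q_{\ell-1})a_\tau$ is independent of $q_{\ell-1}$.

On each segment in the direction $q_{\ell-1}$, the function $a_\tau$ is therefore a constant multiple of $1/(\tau+q_{\ell-1})$. On some segment the constant is nonzero. By uniqueness of partial fractions, the functions $a_\tau$ for distinct $\tau$ are linearly independent. This contradicts $\dim\Psi<\infty$.

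**Part 2.** Put
$$b=\big\lceil\sqrt{(k+1)/2}\,\big\rceil,\qquad K=b^2-1,\qquad m=\lfloor\ell/2\rfloor-b.$$
We must show that $N\ge2^{m+1}$, and may assume that $m\ge0$. Note that $k-1-K\le K$. By part 1, $K+1\ge\ell>m$.

*Step 1: the test family.* Take parameters $\theta_0,\dots,\theta_K$ and states
$$\varphi,\dots,\varphi^{(m)},\qquad v_1,\dots,v_{b-1},\qquad z_1,\dots,z_{b+m}.$$
Their number is $2(b+m)\le\ell$. With $v_0=\varphi$ and $z_{b+m+1}=0$, the dynamics are
$$\begin{aligned}
\varphi^{(m+1)}&=0,\\
\dot v_j&=p\,v_{j-1}&&(1\le j<b),\\
\dot z_i&=z_{i+1}+\textstyle\sum_{j=0}^{b-1}\theta_{jb+i}v_j&&(1\le i<b),\\
\dot z_i&=z_{i+1}&&(b\le i\le b+m),\\
y&=p\varphi-z_1-\textstyle\sum_{j=0}^{b-1}\theta_{jb}v_j.
\end{aligned}$$
In particular, $C_1x=\varphi$.

Let $J$ be integration from $0$. For $l=jb+i$ with $0\le i,j<b$, define the operator $G_l(p)=J^i(Jp)^j$, where $p$ acts by multiplication. If $v_j(0)=0$ for $j\ge1$, then
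$$y=p\varphi-f-\sum_{l=0}^K\theta_lG_l(p)\varphi.\tag{10}$$
The remaining initial values make $\varphi$ any polynomial of degree at most $m$, and $f$ any polynomial of degree less than $b+m$. Direct integration gives
$$G_l(t^{b-1})\,t^\nu=c_{l,\nu}\,t^{l+\nu}\quad\text{with }c_{l,\nu}>0.\tag{11}$$

*Step 2: a polynomial of small rank.* Lemmas 2 and 3 give a nonzero $a\in\Psi[\theta]$ with $aC_1\in\mathcal O_K$. By Lemma 4,
$$\tilde aC_1=\sum_{l\le K}\tilde h_lC^{[l]}$$
for real polynomials $\tilde a,\tilde h_l$, where $\tilde a\neq0$ has rank at most $N$. This identity holds for all $(q_0,\dots,q_K)$, without the restriction to $\mathbb U$.

Identify $(q_0,\dots,q_K)$ with the polynomial $p=\sum q_lt^l/l!$, and multiply the identity by $x(0)$. It follows that
$$\tilde a(p,\theta)=0\quad\text{if (10) gives }y=O(t^{K+1})\text{ for some }f,\varphi\text{ with }\varphi(0)=1.\tag{12}$$

Write $\eta=\sum_{l\le K}\eta_lt^l$. Let $F(\eta,\vartheta)$ be the nonzero homogeneous part of lowest degree, say $e_0$, of $\tilde a(t^{b-1}+\eta,\vartheta)$. Then
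$$F(\eta,\vartheta)=\lim_{\varepsilon\to0}\varepsilon^{-e_0}\,\tilde a(t^{b-1}+\varepsilon\eta,\varepsilon\vartheta).$$
Invertible affine substitutions within each group of variables preserve rank, and a limit cannot increase it. So $F$ has rank at most $N$.

*Step 3: zeros of $F$.* We claim that $F(\eta,\vartheta)=0$ whenever there are numbers $\varphi_0=1,\varphi_1,\dots,\varphi_m$ with
$$\sum_{\nu=0}^m\varphi_\nu\big(\eta_{r-\nu}-c_{r-\nu,\nu}\vartheta_{r-\nu}\big)=0\qquad(m\le r\le K).\tag{13}$$
Put $\varphi=\sum\varphi_\nu t^\nu$. By (11) and (13), there is a polynomial $f_1$ of degree less than $m$ such that
$$\eta\varphi\equiv f_1+\sum_l\vartheta_lG_l(t^{b-1})\varphi\pmod{t^{K+1}}.\tag{14}$$
Consider the following congruence for a polynomial $p$ of degree at most $K$:
$$p\varphi\equiv t^{b-1}\varphi+\varepsilon f_1+\varepsilon\sum_l\vartheta_lG_l(p)\varphi\pmod{t^{K+1}}.$$
In $G_l(p)$, every multiplication by $p$ is followed by an integration. The coefficient of $t^r$ on the right thus involves only coefficients of $p$ of index less than $r$. Since $\varphi(0)=1$, there is a unique solution $p_\varepsilon$, and it is polynomial in $\varepsilon$.

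Comparing the terms of order $0$ and $1$ in $\varepsilon$, and using (14), gives $p_\varepsilon=t^{b-1}+\varepsilon\eta+O(\varepsilon^2)$. The polynomial $f=t^{b-1}\varphi+\varepsilon f_1$ has degree less than $b+m$. Hence (12) gives $\tilde a(p_\varepsilon,\varepsilon\vartheta)=0$. Dividing by $\varepsilon^{e_0}$ and letting $\varepsilon\to0$ proves the claim.

*Step 4: any $m$ coordinates can be left free.* Choose $W_0,\dots,W_K$, linearly independent over $\mathbb Q$, such that the slopes $\sigma_l=W_l-W_{l-1}$ increase strictly. A small perturbation of $W_l=l^2$ will do. Put $\sigma_0=-\infty$ and $\sigma_{K+1}=\infty$.

Suppose that $N<2^{m+1}$, and take $P$ and $S_0$ from Lemma 5. Then $|S_0|\le m$. Enlarge $S_0$ to a set $S=\{s_1>\dots>s_m\}\subseteq\{0,\dots,K\}$. Choose $\rho_\nu\in(\sigma_{s_\nu},\sigma_{s_\nu+1})$ for $1\le\nu\le m$, and substitute
$$\vartheta_l=\lambda^{W_l},\qquad\eta_l=x_l\lambda^{W_l},\qquad\varphi_\nu=\lambda^{\rho_1+\dots+\rho_\nu}.$$
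Equation $r$ of (13) becomes
$$\sum_{\nu=0}^m\lambda^{\beta_r(\nu)}\big(x_{r-\nu}-c_{r-\nu,\nu}\big)=0,\qquad\beta_r(\nu)=\rho_1+\dots+\rho_\nu+W_{r-\nu}.\tag{15}$$

For $l\notin S$, let $\kappa(l)$ be the number of elements of $S$ larger than $l$, and put
$$r=l+\kappa(l)=m+|\{l'<l:l'\notin S\}|.$$
This is a bijection from the indices $l\notin S$ to the equations $r=m,\dots,K$. For corresponding $l$ and $r$, consider the difference
$$\beta_r(\nu)-\beta_r(\nu-1)=\rho_\nu-\sigma_{r-\nu+1}.$$

- If $\nu\le\kappa(l)$, then $s_\nu\ge l+1+\kappa(l)-\nu=r-\nu+1$, so the difference is positive.
- If $\nu>\kappa(l)$, then $s_\nu\le l-(\nu-\kappa(l))=r-\nu$, so it is negative.

Thus $\beta_r$ has its unique maximum at $\nu=\kappa(l)$. After division by $\lambda^{\beta_r(\kappa(l))}$, equation (15) converges coefficientwise, as $\lambda\to\infty$, to
$$x_l=c_{l,\kappa(l)}.$$

Give the variables in $S$ arbitrary values. The normalized equations form a square linear system in the other variables, whose matrix tends to the identity. For large $\lambda$ it has a solution, and $x_l\to c_{l,\kappa(l)}$ for each $l\notin S$. By Step 3, $F$ vanishes at the corresponding points.

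By (7), $P$ therefore vanishes whenever $x_l=c_{l,\kappa(l)}$ for all $l\notin S$. These values are positive by (11), which contradicts Lemma 5. Hence $N\ge2^{m+1}$.

**Part 3.** Now let $m=\lfloor\sqrt\ell\rfloor$, and take parameters $\mu$ and $\tau=(\tau_0,\dots,\tau_{m-1})$. Consider the loop
$$v_j^{(j)}=\mu^jo_{j-1},\qquad o_j^{(j+1)}=\mu^{j+1}(p^{(j)}-\tau_j)v_j\qquad(0\le j<m),\tag{16}$$
where $y=o_{-1}=o_{m-1}$.

*Step 1: realization as a test family.* For block $j$, use the $j$ states $v_j^{(i)}$ with $i<j$, and $j+1$ states $\zeta_0=o_j,\zeta_1,\dots,\zeta_j$ with
$$\dot\zeta_i=\zeta_{i+1}+(-1)^i\binom ji\mu^{j+1}p\,v_j^{(i)}\qquad(0\le i\le j).$$
Here $\zeta_{j+1}$ stands for $-\mu^{j+1}\tau_jv_j$, and $v_j^{(j)}$ for $\mu^jo_{j-1}$. By (1), eliminating $\zeta_1,\dots,\zeta_j$ gives exactly (16).

This realization is affine in $p$ and has $\sum_{j<m}(2j+1)=m^2\le\ell$ states. By Lemma 2, there are $a_i\in\Psi[\tau,\mu]$, not all zero, with $\sum_i((a_i\diamond p)y)^{(i)}=0$ on all admissible solutions of (16).

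*Step 2: the highest power of $\mu$.* For $\mu\ne0$, collect $\mu^{-i}v_j^{(i)}$ $(i<j)$ and $\mu^{-i}o_j^{(i)}$ $(i\le j)$ in a vector $z$ with first entry $y$. Then (16) reads $\dot z=\mu Mz$. The matrix $M$ is a weighted cyclic permutation matrix of size $m^2$, and the product of its weights is
$$\chi=\prod_{j<m}(q_j-\tau_j).$$
Put $\nabla_\mu T=DT+\mu TM$. Since $z$ is arbitrary at any one instant,
$$\sum_i\nabla_\mu^i(a_ie_1)=0.$$
This holds for all $\mu\ne0$, hence as a polynomial identity.

Let $e$ be the maximum of $i+\deg_\mu a_i$ over the nonzero $a_i$. Let $\hat a_i\in\Psi[\tau]$ be the coefficient of $\mu^{e-i}$ in $a_i$. The coefficient of $\mu^e$ in the identity is
$$\sum_i\hat a_ie_1M^i=0.$$
Let $i_0$ be the least index with $\hat a_{i_0}\ne0$. We may cancel $M^{i_0}$, because $M^{m^2}=\chi I$ and $\chi$ is not a zero divisor in $\mathcal F[\tau]$. The first component then gives
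$$\hat a_{i_0}=-\sum_{s\ge1}\hat a_{i_0+sm^2}\,\chi^s.$$

*Step 3: the rank.* By Lemma 4, some nonzero polynomial multiple $F(q,\tau)$ of $\chi$ has rank at most $N$. Apply Lemma 5 with $K=m-1$. The limit $P$ vanishes whenever some $x_j$ equals $1$. If $S_0$ omitted an index, setting all variables outside $S_0$ to $1$ would contradict that lemma. So $|S_0|=m$, and $N\ge2^m$. ∎

### G. Proof of Theorem 7

The order of a polynomial is the highest derivative of $p$ in it. Its weight is the largest weight of its monomials. Both $D$ and $\nabla$ raise order and weight by at most one. Differentiating (2) gives
$$Y_l:=y^{(l)}-\sum_{j\le l}(H_{l,j}\diamond p)u^{(j)}=(C^{[l]}\diamond p)x.$$
By induction, $C^{[l]}$ has order at most $l$ and weight at most $l+1$. Likewise, $H_{l,j}$ has order at most $l-j$ and weight at most $l-j+1$. Eliminating $x$ yields
$$(\delta\diamond p)\,Y_\ell=\big((C^{[\ell]}\operatorname{adj}O)\diamond p\big)\operatorname{col}(Y_0,\dots,Y_{\ell-1}).\tag{17}$$

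*The law.* Put $\omega_0=n_y\ell(\ell+1)/2$. The determinant $\delta$ has order at most $\ell-1$ and weight at most $\omega_0$. By Cramer's rule, the coefficient of $Y_l$ on the right of (17) has order at most $\ell$ and weight at most $\omega_0+\ell-l$.

Hence (17) has the form $\sum_{j\le\ell}(F_j\diamond p)w^{(j)}=0$, where $F_j$ has order at most $\ell$ and weight at most $\omega-j$. The leading coefficient $F_\ell=\delta\,[-E\ \ I]$ has order at most $\ell-1$. Identity (1) puts the equation in the form (4) with lag $\ell$. The new coefficients are linear combinations of the $D^iF_j$ with $i\le j$, so they have order at most $2\ell-1$ and weight at most $\omega$. If $\delta\not\equiv0$, each row is a law in $\psi_*$.

*The size.* For every $s>0$,
$$N\le e^{s\omega}\prod_{j\ge1}(1-e^{-sj})^{-n_p}\le\exp\Big(s\omega+\frac{n_p\pi^2}{6s}\Big).$$
The second inequality follows from $-\sum_j\log(1-e^{-sj})=\sum_i\frac1{i(e^{si}-1)}\le\frac{\pi^2}{6s}$. Minimizing over $s$ gives $N\le\exp(\pi\sqrt{2n_p\omega/3})$. Since $\omega\le n_y(\ell+2)^2/2$, the stated bound follows.

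*The representation.* The image of a sum of Gramians is the span of the measured vectors $\mathcal W(t)$. By maximality of the rank, $\operatorname{im}\Gamma$ is the span of these vectors over all trajectories. So every trajectory satisfies (3).

Conversely, (17) reads $R\mathcal W=0$ for a constant matrix $R$, because $L\ge\ell+1$. We have $R\Gamma=0$, so every pair satisfying (3) satisfies (17). Suppose also that $\delta\diamond p$ is nowhere zero. At some time $t_0$, choose
$$x(t_0)=\big((O\diamond p)^{-1}\operatorname{col}(Y_0,\dots,Y_{\ell-1})\big)(t_0),$$
and solve (2) with the given $u$ and $p$. The resulting output agrees with $y$ at $t_0$ up to derivative order $\ell-1$. Both solve (17), a linear equation of order $\ell$ in the output with invertible leading coefficient. They therefore coincide. ∎

### H. Proof of Corollary 8

If $k+1\le\ell^2/8$, part 2 of Theorem 6 gives
$$\log_2N\ge\lfloor\ell/2\rfloor+1-\lceil\ell/4\rceil\ge\lfloor\ell/4\rfloor.$$
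If $k\ge2\ell-1$, we may regard $\psi_*$ as a dictionary of order $k$. By Theorem 7, it is sufficient and has size $2^{O(\ell)}$. ∎
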